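# Learning to Defer to Unboundedly Many Experts: Optimal Surrogate Bounds via the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma, Barrejón and Nalisnick (2023) gave consistent convex surrogates for learning to defer (L2D) to $J$ experts. The excess-risk bounds since proved for such losses deteriorate with $J$ once the scale of the loss is fixed. We replace $J$ by the Littlestone dimension $d$ of the patterns in which the experts can be right or wrong. This dimension is at most $J+1$ and can be constant for an infinite pool. We construct a smooth convex surrogate with values in $[0,1]$ and one score per class and expert. Its excess risk $\mathcal E$ bounds the excess deferral risk by $18\sqrt{d\,\mathcal E}$, for all consulting fees at once. A second convex surrogate needs no knowledge of the pool and adapts to its dimension at each input. For every class of patterns, the dependence on $d$ is optimal among all surrogates, convex or not, that estimate the experts' accuracies or support arbitrary fees. Finally, on pools with $d\le3$, the constants of the softmax, one-vs-all and least-squares surrogates must grow polynomially in $J$.

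## 1 INTRODUCTION

A system that hands difficult cases to experts may have thousands of annotators, or an unlimited supply of prompted models, to choose from. Such pools are redundant. Their members share training and information, so learning that a few are right on a case can reveal much about the rest.

The theory of L2D does not yet exploit this redundancy. Verma et al. (2023, Theorems 3.1 and 3.2) proved that a softmax loss and a one-vs-all (OvA) loss are consistent for every finite pool. Mao et al. (2024) and Montreuil et al. (2026) made these guarantees quantitative. For a loss of unit size, their constants are at least of order $\sqrt J$, and they give nothing for $J=\infty$.

We show that the relevant quantity is the Littlestone dimension of the pool.

- Theorem 3.1 gives a convex surrogate with constant $O(\sqrt d)$ for finite and countably infinite pools.
- Theorem 3.3 gives the same constant, up to a logarithm, when the pool is finite and its structure is unknown. It makes no assumption on the distribution.
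- Proposition 3.4 shows that no sharper analysis of the softmax or OvA losses can give these bounds.
- Theorem 4.1 is a matching lower bound for every class of patterns. It follows that distribution-free guarantees on the experts' estimated accuracies exist exactly when $d<\infty$.

All proofs are in Appendix A.

## 2 LEARNING TO DEFER

**Data.** An example consists of features $x$, a label $y\in\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and expert predictions $m_j\in\mathcal Y$. The number $J$ of experts is finite or countably infinite. The set of actions is $A=\mathcal Y\cup\{\bot_1,\bot_2,\dots\}$, with one deferral action per expert. The *pattern* of an example is the vector $c\in\{0,1\}^A$ given by
$$c_k=\mathbb I[y=k],\qquad c_{\bot_j}=\mathbb I[m_j=y].$$
Let $\mathcal C_{\rm all}$ be the set of all patterns. For a law $\mu$ on patterns, let $p_\mu$ be its mean. We write $\mu_x$ for the law of $c$ given $x$, and call $p(x)=p_{\mu_x}$ the *profile*. It lists the class probabilities and the expert accuracies at $x$.

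**Models and Learning.** We merge the classifier and the rejector into one rule $r:\mathcal X\to A$. Its $0$–$1$ deferral loss is $1-c_{r(x)}$. If action $a$ also carries a fee $f_a\ge0$, the excess risk over the Bayes risk is
$$\mathcal E_f(r)=\mathbb E\Big[\sup_a\,(p_a(x)-f_a)-\big(p_{r(x)}(x)-f_{r(x)}\big)\Big].$$
Verma et al. study $f=0$. A large fee models an unavailable expert.

Given an estimate $\hat p(x)$, a *$\tau$-plug-in rule* is a measurable rule that maximizes $\hat p_a(x)-f_a$ to within $\tau$. One may take $\tau=0$ for finite pools, and any $\tau>0$ otherwise. Every such rule satisfies
$$\mathcal E_f(r)\le2\,\mathbb E\|\hat p(x)-p(x)\|_\infty+\tau.\tag{1}$$

**Surrogates.** A surrogate is a function $\psi(u;c)\in[0,\infty)$ of a model output $u$ and a pattern. Its Bayes risk, regret and excess risk are
$$B(\mu)=\inf_u\mathbb E_\mu\psi(u;c),\qquad \operatorname{Reg}(u,\mu)=\mathbb E_\mu\psi(u;c)-B(\mu),\qquad \mathcal E_\psi(g)=\mathbb E\operatorname{Reg}(g(x),\mu_x).$$
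A loss that uses all of $(y,m)$ takes this form once we fix what a wrong expert says. Our lower bounds therefore cover such losses too.

**Size.** In a bound $\mathcal E_0\le\kappa\sqrt{\mathcal E_\psi}$, the constant $\kappa$ can be made small by multiplying $\psi$ by a large number. To fix the scale, define the *size* of $\psi$ on a class $\mathcal C\subseteq\mathcal C_{\rm all}$ as
$$S=\sup_\mu\big\{B(\mu)-\mathbb E_{c\sim\mu}B(\delta_c)\big\},$$
where $\mu$ ranges over finitely supported laws on $\mathcal C$ and $\delta_c$ is a point mass. If some output $u_0$ has $\psi(u_0;c)\le1$ for all $c\in\mathcal C$, then $S\le1$. The product $\kappa^2S$ does not change when $\psi$ is rescaled.

**Softmax and One-vs-All Surrogates.** The softmax loss is $-\sum_ac_a\log\operatorname{softmax}(g)_a$. The OvA loss is *separable*, meaning that it has the form
$$\phi_0(g_0;y)+\sum_j\phi_j(g_j;c_{\bot_j})\tag{2}$$
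with nonnegative terms and separate outputs $g_0,g_1,\dots,g_J$.

The decoupled loss of Montreuil et al. (2026) also has this form. With total expert weight $\lambda$, they prove $\kappa=\max\{\sqrt2,\sqrt{2J/\lambda}\}$. The size of that loss on $\mathcal C_{\rm all}$ is $\log K+\lambda\log2$, so their bound has $\kappa^2S\ge2J\log2$ for every $\lambda$.

## 3 L2D TO LARGE POOLS

**Dimension.** For $\mathcal C\subseteq\{0,1\}^A$, let $\mathcal C_{a,b}=\{c\in\mathcal C:c_a=b\}$. The Littlestone dimension is defined recursively. The empty class has dimension $-1$, and a nonempty class has dimension at least $0$. For $k\ge0$, we have $\operatorname{Ldim}\mathcal C\ge k+1$ if and only if, for some $a$, both $\mathcal C_{a,0}$ and $\mathcal C_{a,1}$ have dimension at least $k$.

Equivalently, suppose that the coordinates of an unknown $c\in\mathcal C$ are guessed and then revealed one at a time, in an adversarial order. The dimension is the optimal worst-case number of mistakes (Littlestone, 1988).

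**Examples.** The class coordinates cost at most one mistake, by guessing $0$ until the label is found. This gives the following bounds for every $K$ and $J$.

| Pool | Guess for a new expert | Dimension |
|---|---|---|
| Unrestricted | Arbitrary | $J+1$ |
| At most $s$ experts are right | Wrong | $\le s+1$ |
| At most $s$ experts are wrong | Right | $\le s+1$ |
| $b$ teams, with at most $s$ experts departing from their team's outcome | Majority of the teammates seen | $\le b+2s+1$ |
| Each case has a hidden topic, and each expert is right exactly on its own set of at most $s$ topics | Wrong until the first mistake, then majority over the remaining topics | $\le2+\log_2s$ |

Let $P$ be the closed convex hull of $\mathcal C$ in the product topology. We say that $\mathcal C$ *describes* a distribution if $p(x)\in P$ almost surely. This holds in particular when the observed patterns lie in $\mathcal C$. Every distribution is described by $\mathcal C_{\rm all}$.

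### 3.1 A Surrogate Loss for a Known Pool

Fix a nonempty class $\mathcal C$ and an integer $d\ge\max\{1,\operatorname{Ldim}\mathcal C\}$. We build an entropy that measures how far beliefs about the profile can still move. To keep the loss bounded, we first enlarge $P$ to
$$Q=\Big\{\tfrac32p-\tfrac12p'+\tfrac12v:\ p,p'\in P,\ \|v\|_2\le1\Big\}.$$
A *dyadic martingale* is a finite sequence $q_t=q_{t-1}+\xi_t\Delta_t$, where the $\xi_t$ are independent uniform signs and $\Delta_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. Put
$$H_0(q)=\sup\ \mathbb E\sum_t\|\Delta_t\|_\infty^2,$$
where the supremum is over dyadic martingales in $Q$ that start at $q$. Let $H$ be the upper semicontinuous envelope of $H_0$.

The scores lie in $\ell_1(A)$, which is $\mathbb R^{K+J}$ for a finite pool. The surrogate is
$$\psi_{\mathcal C}(g;c)=\max_{q\in Q}\Big\{\langle g,q-c\rangle+\frac{H(q)}{81d}\Big\}.\tag{3}$$
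The maximizer is unique and does not depend on $c$. We denote it by $\hat p(g)$ and use it as the estimate of the profile.

**Theorem 3.1.** *Let $J\le\infty$ and $\psi=\psi_{\mathcal C}$.*

*(a) The loss is convex and differentiable in $g$, with a Lipschitz gradient.*

*(b) The set $\mathcal G=\{g:\|g\|_2\le1,\ \psi(g;c)\le1\ \forall c\in\mathcal C\}$ is closed and convex, and $0\le\psi\le1$ on $\mathcal G\times\mathcal C$. Restricting the scores to $\mathcal G$ does not change $B(\mu)$ when $p_\mu\in P$.*

*(c) For every distribution described by $\mathcal C$ and every measurable score function $g$,*
$$\mathbb E\|\hat p(g(x))-p(x)\|_\infty^2\le81\,d\,\mathcal E_\psi(g).$$
*Consequently, for every fee vector $f$ and every $\tau$-plug-in rule $r$,*
$$\mathcal E_f(r)\le18\sqrt{d\,\mathcal E_\psi(g)}+\tau.$$

**Corollary 3.2.** *If $\mathcal C$ has finite Littlestone dimension, then $\psi_{\mathcal C}$ is consistent on every distribution that $\mathcal C$ describes, even when $J=\infty$. That is, if the surrogate risks of $g_n$ tend to their infimum over measurable functions and $\tau_n\to0$, then the associated plug-in rules approach the Bayes deferral risk.*

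Taking $\mathcal C=\mathcal C_{\rm all}$ with $J$ finite gives a convex surrogate with $K+J$ scores that is consistent for every distribution, as in Verma et al. (2023).

**Noisy Experts.** Theorem 3.1(c) constrains only the profile, so the observed patterns may leave $\mathcal C$. Suppose that, given $x$, $y$ and a latent state, the experts are independent and the pattern has mean $p'\in P$. For $g\in\mathcal G$, the loss is a number in $[0,1]$ plus $\langle g,p'-c\rangle$. By Hoeffding's inequality it lies in $[-t,1+t]$ with probability at least $1-2e^{-2t^2}$, whatever $J$ is.

For example, let each expert who would be wrong be right by luck, independently and with a common probability. It then suffices to add to $\mathcal C$ the patterns in which all experts are right. This raises the mistake bound by at most two: one to rule out $\mathcal C$ and one to find the label.

**Largest-Score Rule.** The map $\hat p$ can be avoided at test time. Give the model a second output $s\in Q$, and train it with
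$$\tilde\psi(s,g;c)=\sup_{q\in Q}\Big\{\langle g,q-c\rangle+\frac{H(q)+\|q-s\|_\infty^2}{81d}\Big\}.\tag{4}$$
This loss is jointly convex, exceeds (3) by at most $1/9$, and satisfies Theorem 3.1(c) with $\hat p=s$. Without fees, the system takes the action with the largest $s_a$.

### 3.2 A Surrogate Loss for an Unknown Pool

The structure of a pool may be unknown, and it may change with $x$. Let $J$ be finite, and define
$$d(\mu)=\max\{1,\operatorname{Ldim}(\operatorname{supp}\mu)\},\qquad d(x)=d(\mu_x).$$
For instance, suppose that the experts are arbitrary deterministic functions of $x$. The patterns at a given $x$ then have disjoint supports, so $d(x)=1$.

**Theorem 3.3.** *Let $w:\{1,2,\dots\}\to(0,\infty)$ be nonincreasing with $\sum_kw(k)\le1$. For all finite $K$ and $J$, there are a nonnegative convex surrogate $\psi_w$ with $\psi_w(0;c)\le1$ for every pattern, and a continuous estimator $\hat p$, such that*
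$$w(d(\mu))\,\|\hat p(\theta)-p_\mu\|_\infty^2\le6\operatorname{Reg}(\theta,\mu)\tag{5}$$
*for every output $\theta$ and every law $\mu$. Hence, for every distribution and all fees, the $0$-plug-in rule satisfies*
$$\mathcal E_f(r)\le\sqrt{24\ \mathbb E\big[1/w(d(x))\big]\ \mathcal E_{\psi_w}(g)}.$$

The choice $w(k)=1/\log_2(k+1)-1/\log_2(k+2)$ gives $1/w(k)=O(k\log^2(k+1))$. Averaging it with the uniform weights on $\{1,\dots,J+1\}$ gives a single loss of size at most one with
$$\kappa^2=O\Big(\mathbb E\min\big\{d(x)\log^2(d(x)+1),\ J\big\}\Big).$$
The order is thus never worse than that of the known bounds. The cost of our construction is that it uses one score per pattern, or $K2^J$ scores in all.

### 3.3 Suboptimality of Existing Surrogates

The next result holds without fees. The competing loss and its decision rule may be tuned to the pool.

**Proposition 3.4.** *For $K=2$ and infinitely many $J$, there is a class $\mathcal C$ with $\operatorname{Ldim}\mathcal C\le3$ that has the following property. Let $\psi$ be the softmax loss, any separable loss (2), or any least-squares loss $\|u-v(c)\|^2$ on a Hilbert space. Let $S$ be its size on $\mathcal C$. If some map from outputs to actions gives $\mathcal E_0\le\kappa\sqrt{\mathcal E_\psi}$ for all distributions with patterns in $\mathcal C$, then*
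$$\kappa^2S\ge\sqrt J/32.$$

On the same classes, Theorem 3.1 gives $\kappa^2S\le972$ for every $J$.

## 4 CONFIDENCE CALIBRATION

Verma et al. (2023) also ask that a system report each expert's probability of being right, and they use these reports to form ensembles. Theorem 3.1 controls all the reports simultaneously. Clip them to $[0,1]$, which can only reduce their error. By Jensen's inequality, the expected calibration error of any expert $j$ is then
$$\mathbb E\big|\mathbb P(m_j=y\mid\hat p_{\bot_j})-\hat p_{\bot_j}\big|\le\mathbb E\|\hat p-p\|_\infty\le9\sqrt{d\,\mathcal E_\psi(g)}.$$
This remains true when $j$ is chosen as a function of $x$.

### 4.1 Optimality for Every Pool

Consider two guarantees, each required for all outputs $u$ and all finitely supported laws $\mu$ on $\mathcal C$.

- A surrogate is *$(\varepsilon,\delta)$-accurate* if there is an estimator $\hat p$ such that $\operatorname{Reg}(u,\mu)<\delta$ implies $\|\hat p(u)-p_\mu\|_\infty<\varepsilon$.
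- It is *$(\varepsilon,\delta)$-fee-consistent* if, for each $f\in[0,2]^A$, there is a map $r_f$ from outputs to actions such that $\operatorname{Reg}(u,\mu)<\delta$ implies that $r_f(u)$ has excess risk below $\varepsilon$ under $\mu$ and $f$.

**Theorem 4.1.** *Let $\mathcal C\subseteq\mathcal C_{\rm all}$ have Littlestone dimension at least $d\ge1$, and let $0<\varepsilon\le1/2$. If a surrogate of size $S$ is $(\varepsilon,\delta)$-accurate or $(\varepsilon,\delta)$-fee-consistent on $\mathcal C$, then*
$$\delta\le32\,\varepsilon^2S/d.$$
*The surrogate need not be convex or continuous, and its output space is arbitrary.*

Theorem 3.1, with $\tau=\varepsilon/10$, gives the reverse inequality up to a constant.

**Corollary 4.2.** *Let $d=\operatorname{Ldim}\mathcal C\ge1$ and $0<\varepsilon\le1/2$. For either guarantee, the best $\delta$ over surrogates of size at most one lies between*
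$$\frac{\varepsilon^2}{400\,d}\qquad\text{and}\qquad\frac{32\,\varepsilon^2}{d}.$$
*In particular, a surrogate of finite size with either guarantee for some $\delta>0$ exists if and only if $d<\infty$. In that case it can be taken bounded, convex and smooth.*

The summability condition in Theorem 3.3 is also necessary, up to a factor of $24$. So the adaptive bound cannot have $1/w(d)=O(d)$ uniformly in $J$.

**Proposition 4.3.** *Let $J$ be finite and let $w\ge0$ be nonincreasing. Suppose that a surrogate has size at most one on $\mathcal C_{\rm all}$, and that some estimator satisfies $w(d(\mu))\|\hat p(u)-p_\mu\|_\infty^2\le\operatorname{Reg}(u,\mu)$ for all $u$ and $\mu$. Then $\sum_{k=1}^Jw(k)\le4$.*

### 4.2 Pools of Infinite Dimension

Corollary 4.2 rules out uniform accuracy guarantees when $d=\infty$. Consistency to any prescribed tolerance survives, without a rate.

**Proposition 4.4.** *For $J=\infty$ there are a bounded convex surrogate $\psi$ and maps $r_\tau$ from outputs to actions such that, for every distribution and every $\tau>0$,*
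$$\mathcal E_\psi(g_n)\to0\quad\Longrightarrow\quad\limsup_n\mathcal E_0(r_\tau\circ g_n)\le\tau.$$

## 5 RELATED WORK

**Learning to Defer.** The losses of Verma et al. (2023) extend those of Mozannar and Sontag (2020) and Verma and Nalisnick (2022). Mao et al. (2024) proved consistency bounds for a family containing the softmax loss. Mao et al. (2025) obtained a linear bound with constant $K+J$ for a bounded nonconvex loss. Liu et al. (2026) studied the underfitting caused by adding experts. The closest result is that of Montreuil et al. (2026), discussed in Section 2. Its constant is free of $J$ when the total weight of the loss grows with $J$.

**Surrogate Regret Bounds.** Our two main losses are Fenchel–Young losses (Blondel et al., 2020). The link between the curvature of the Bayes risk and regret bounds is well established (Agarwal, 2014; Nowak-Vila et al., 2019; Bao and Takatsu, 2024). Osokin et al. (2017) stressed that such bounds must be normalized. Ciliberto et al. (2016) handle large and infinite action sets with least-squares surrogates, which fall under Proposition 3.4.

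**Online Learning and Martingales.** Building uniformly convex functions from martingales goes back to Pisier (1975). Srebro et al. (2011) used it to obtain near-optimal regularizers, and Gatmiry et al. (2024) removed their logarithmic loss. Alon et al. (2021) proved the $O(\sqrt{dT})$ bound on sequential Rademacher complexity, building on Ben-David et al. (2009).

Lemma A.1 is a version of that bound with adaptive weights and an explicit constant. Its subsampling and chaining follow Alon et al., and its entropy step is in the spirit of Russo and Zou (2016). In finite dimensions, a strongly convex function with range $O(d)$ can also be obtained by combining Alon et al. with Gatmiry et al., so we do not claim its existence as new. Our contributions are the deferral surrogates, the adaptation to unknown pools, and the matching lower bounds and separations.

## 6 CONCLUSIONS

We extended consistent convex deferral to infinite pools and replaced the number of experts in its guarantees by the Littlestone dimension. For surrogates that estimate accuracies or support arbitrary fees, this determines the optimal guarantee for every class of patterns up to universal constants. For an unrestricted finite pool, it shows that the known order $\kappa^2S\asymp J$ is optimal among such surrogates.

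Two limitations remain. The entropies are defined variationally, and we do not give an efficient algorithm for evaluating them. Also, Theorem 4.1 does not cover surrogates that need only choose an action at zero fees. We leave open which pools admit distribution-free convex guarantees for that weaker task.

## References

- S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR*, 2014.
- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.
- H. Bao, A. Takatsu. Proper losses regret at least 1/2-order. arXiv:2407.10417, 2024.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- M. Blondel, A. Martins, V. Niculae. Learning with Fenchel–Young losses. *JMLR*, 2020.
- C. Ciliberto, A. Rudi, L. Rosasco. A consistent regularization approach for structured prediction. *NeurIPS*, 2016.
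- K. Gatmiry, J. Schneider, S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- S. Liu, Y. Cao, L. Feng, B. An, L. Ong. When more experts hurt: Underfitting in multi-expert learning to defer. arXiv:2602.17144, 2026.
- A. Mao, M. Mohri, Y. Zhong. Principled approaches for learning to defer with multiple experts. *ISAIM*, 2024.
- A. Mao, M. Mohri, Y. Zhong. Mastering multiple-expert routing: Realizable H-consistency and strong guarantees for learning to defer. *ICML*, 2025.
- Y. Montreuil, A. Carlier, L. X. Ng, W. T. Ooi. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414, 2026.
- H. Mozannar, D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.
- A. Nowak-Vila, F. Bach, A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.
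- A. Osokin, F. Bach, S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.
- R. Verma, D. Barrejón, E. Nalisnick. Learning to defer to multiple experts: Consistent surrogate losses, confidence calibration, and conformal ensembles. *AISTATS*, 2023. arXiv:2210.16955.
- R. Verma, E. Nalisnick. Calibrated learning to defer with one-vs-all classifiers. *ICML*, 2022.

## A Proofs and Derivations

We use the Fenchel–Moreau theorem in the following form. Let $Q$ be a compact convex subset of a finite or countable product of real lines. If $G:Q\to\mathbb R$ is concave and upper semicontinuous, then for every $p\in Q$,
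$$\inf_g\max_{q\in Q}\{\langle g,q-p\rangle+G(q)\}=G(p),\tag{6}$$
where $g$ ranges over finitely supported vectors. Logarithms are natural, $\operatorname{Ent}$ denotes Shannon entropy, and $e_a$ is a coordinate vector.

### A.1 A Martingale Inequality

**Lemma A.1.** *Let $\mathcal C\subseteq\{0,1\}^A$ be nonempty with $\operatorname{Ldim}\mathcal C\le d$, for an integer $d\ge1$. Let $\xi_1,\dots,\xi_T$ be independent uniform signs, and let $\sigma_t\in\mathbb R$ and $a_t\in A$ be functions of $\xi_1,\dots,\xi_{t-1}$. Put*
$$Z=\sum_t\xi_t\sigma_te_{a_t},\qquad V=\mathbb E\sum_t\sigma_t^2.$$
*Then $\mathbb E\|Z\|_2^2=V$ and $\mathbb E\max_{c\in\mathcal C}\langle Z,c\rangle\le\sqrt{5dV}$.*

**Proof.** The identity is the orthogonality of martingale differences. For the inequality, assume $V>0$ and fix a maximizer $c=c(\xi)$.

*Approximating sequences.* For $\mathcal V\subseteq\mathcal C$, let $h_{\mathcal V}(a)$ be the bit $b$ that maximizes $\operatorname{Ldim}\mathcal V_{a,b}$, with ties resolved to $0$. If $\mathcal V$ is nonempty, the definition of the dimension gives
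$$\operatorname{Ldim}\mathcal V_{a,\,1-h_{\mathcal V}(a)}<\operatorname{Ldim}\mathcal V.\tag{7}$$

Let $U_1,\dots,U_T$ be independent and uniform on $(0,1)$, and independent of $\xi$. For $k\ge1$ put $\rho_k=1000^kd/V$. Call time $t$ *$k$-marked* if $U_t\le\rho_k\sigma_t^2$.

For a finite set $I$ of positive integers, define bits $b_t^{k,I}$ as follows, starting from $\mathcal V=\mathcal C$.

- If $t$ is the $i$th $k$-marked time and $i\in I$, output $b=1-h_{\mathcal V}(a_t)$ and replace $\mathcal V$ by $\mathcal V_{a_t,b}$.
- Otherwise, output $h_{\mathcal V}(a_t)$ and keep $\mathcal V$.

For fixed $I$, the bit $b_t^{k,I}$ depends only on $U$ and $\xi_1,\dots,\xi_{t-1}$.

Now build a random set $I_k$ along the run, by including $i$ exactly when $h_{\mathcal V}(a_t)\ne c_{a_t}$ at the $i$th marked time. Then $c$ stays in $\mathcal V$, so $|I_k|\le d$ by (7). Write $b^k=b^{k,I_k}$, and set $b_t^0=1/2$ and $I_0=\emptyset$.

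*Approximation error.* Fix $k\ge1$. Let $M_t$ indicate that $h_{\mathcal V}(a_t)\ne c_{a_t}$ before step $t$ of this run. Given $\xi$, it depends only on $U_1,\dots,U_{t-1}$. Hence
$$d\ge\mathbb E|I_k|=\mathbb E\sum_tM_t\min\{1,\rho_k\sigma_t^2\}.$$
If $b_t^k\ne c_{a_t}$, then $M_t=1$ and $t$ is unmarked, which forces $\rho_k\sigma_t^2<1$. Therefore
$$\mathbb E\sum_t\sigma_t^2\,\mathbb I[b_t^k\ne c_{a_t}]\le d/\rho_k=1000^{-k}V.\tag{8}$$

*Entropy.* Encode $I_k$ by its successive gaps, starting from $0$ and padded with zeros to length $d$. The gaps sum to at most the number of marked times, whose mean is at most $1000^kd$. A nonnegative integer variable with mean $m$ has entropy at most $1+\log(1+m)$, by comparison with the geometric law. Subadditivity and Jensen's inequality give
$$\operatorname{Ent}(I_k)\le d\big(1+\log(1+1000^k)\big)\le8kd.\tag{9}$$

*Chaining.* Put
$$X_k=\sum_t\xi_t\sigma_t(b_t^k-b_t^{k-1}),\qquad W_k=\sum_t\sigma_t^2(b_t^k-b_t^{k-1})^2.$$
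Let $\pi$ be the law of the pair $(I_k,I_{k-1})$. For a fixed value $i$ of this pair, define $X_k^i$ and $W_k^i$ by running the procedures with those fixed sets. Their coefficients are predictable given $U$. Since $\cosh z\le e^{z^2/2}$, we have $\mathbb E\exp(\lambda X_k^i-\lambda^2W_k^i/2)\le1$ for all $\lambda>0$. Jensen's inequality then gives
$$
\begin{aligned}
\lambda\,\mathbb EX_k-\tfrac{\lambda^2}{2}\mathbb EW_k-\operatorname{Ent}(\pi)
&\le\log\mathbb E\big[\pi(I_k,I_{k-1})\,e^{\lambda X_k-\lambda^2W_k/2}\big]\\
&\le\log\sum_i\pi(i)\,\mathbb Ee^{\lambda X_k^i-\lambda^2W_k^i/2}\le0.
\end{aligned}
$$
Optimizing over $\lambda$ yields $\mathbb EX_k\le\sqrt{2\operatorname{Ent}(\pi)\,\mathbb EW_k}$.

For $k=1$, we have $\operatorname{Ent}(\pi)\le8d$ and $\mathbb EW_1=V/4$. For $k\ge2$, (8) and (9) give $\operatorname{Ent}(\pi)\le8(2k-1)d$ and $\mathbb EW_k\le1.001\cdot1000^{1-k}V$.

The $\sigma_t$ take finitely many values. So for all large $k$, every time with $\sigma_t\ne0$ is marked and has $b_t^k=c_{a_t}$. Also, $\mathbb E\sum_t\xi_t\sigma_tb_t^0=0$. Telescoping gives
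$$\mathbb E\langle Z,c\rangle\le\sqrt{dV}\,\Big(2+\sum_{k\ge2}\sqrt{16.016\,(2k-1)\,1000^{1-k}}\Big).$$
The first term of the series is below $0.22$, and the ratios of successive terms are below $0.041$. The bracket is thus below $2.23<\sqrt5$. ∎

### A.2 The Martingale Entropy

**Lemma A.2.** *Let $Q$ be as in (6), and let $\Pi:Q\to\ell_\infty(A)$ be affine with continuous coordinates. Let $H_0(q)$ be the supremum of $\mathbb E\sum_t\|\Pi q_t-\Pi q_{t-1}\|_\infty^2$ over dyadic martingales in $Q$ that start at $q$. If $H_0$ is bounded, its upper semicontinuous envelope $H$ satisfies, for $0\le t\le1$,*
$$H((1-t)q+tq')\ge(1-t)H(q)+tH(q')+t(1-t)\|\Pi q-\Pi q'\|_\infty^2.\tag{10}$$

**Proof.** From the midpoint of $q$ and $q'$, take one step to $q$ or $q'$. Then follow a nearly optimal martingale from that point, padding the shorter one with zero steps. This proves (10) for $H_0$ and $t=1/2$.

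Choose $q_n\to q$ and $q_n'\to q'$ along which $H_0$ tends to $H(q)$ and $H(q')$. The supremum norm is lower semicontinuous under coordinatewise convergence, so the midpoint inequality passes to $H$.

It follows that
$$D(t)=H((1-t)q+tq')+t^2\|\Pi q-\Pi q'\|_\infty^2$$
is midpoint concave. Thus $D(t)\ge(1-t)D(0)+tD(1)$ for dyadic $t$, and upper semicontinuity extends this to all $t$. This is (10). ∎

### A.3 Proof of Theorem 3.1 and Corollary 3.2

The set $Q$ is convex and compact in the product topology, and $P\subseteq Q\subseteq[-1,2]^A$. For $g\in\ell_1(A)$, the function $\langle g,\cdot\rangle$ is therefore continuous on $Q$.

**Range of $H$.** Take a dyadic martingale $q_0,\dots,q_T$ in $Q$ and a number $\gamma\in(0,1)$. Choose $a_t$ predictably with $|(\Delta_t)_{a_t}|\ge\gamma\|\Delta_t\|_\infty$, and put $\sigma_t=(\Delta_t)_{a_t}$. Conditioning on the first $t$ signs, and then on the first $t-1$, gives $\mathbb E[\xi_t\sigma_t(q_T)_{a_t}]=\mathbb E\sigma_t^2$. In the notation of Lemma A.1,
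$$V=\mathbb E\langle Z,q_T\rangle.\tag{11}$$
By the definition of $Q$,
$$\langle Z,q_T\rangle\le\tfrac32\max_{c\in\mathcal C}\langle Z,c\rangle+\tfrac12\max_{c\in\mathcal C}\langle-Z,c\rangle+\tfrac12\|Z\|_2.$$
Lemma A.1, applied to $\sigma$ and to $-\sigma$, gives $V\le2\sqrt{5dV}+\sqrt V/2$. Hence $V\le(2\sqrt5+1/2)^2d\le25d$. Letting $\gamma\to1$ shows that $0\le H\le25d$. Lemma A.2 now applies with $\Pi$ the identity.

**Part (a).** Put $\Lambda=81d$ and $\Omega(g)=\max_{q\in Q}\{\langle g,q\rangle+H(q)/\Lambda\}$. The maximum is attained by upper semicontinuity. The function $\Omega$ is convex, and $\psi(g;c)=\Omega(g)-\langle g,c\rangle$.

Let $\hat p$ be a maximizer and let $p\in Q$. Compare the objective at $\hat p$ and at $(1-t)\hat p+tp$, using (10). Dividing by $t$ and letting $t\to0$ gives
$$\Omega(g)\ge\langle g,p\rangle+\frac{H(p)+\|p-\hat p\|_\infty^2}{\Lambda}.\tag{12}$$
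In particular, the maximizer is unique. Adding (12) for the pairs $(g,\hat p(g'))$ and $(g',\hat p(g))$ gives
$$\tfrac2\Lambda\|\hat p(g)-\hat p(g')\|_\infty^2\le\langle g-g',\hat p(g)-\hat p(g')\rangle.$$
So $\hat p$ is $(\Lambda/2)$-Lipschitz from $\ell_1$ to $\ell_\infty$. It is a continuous selection of subgradients of $\Omega$, and hence is its gradient.

**Part (b).** For $c\in\mathcal C$, taking $q=c$ in (3) shows that $\psi\ge0$. The set $\mathcal G$ is an intersection of closed convex sets. If $p=p_\mu\in P$, then (6) and (12) give
$$B(\mu)=H(p)/\Lambda\le25/81<1/3.\tag{13}$$

It remains to show that every $g$ with $\Omega(g)-\langle g,p\rangle\le1/3$ lies in $\mathcal G$. Such a $g$ has $\langle g,q-p\rangle\le1/3$ for all $q\in Q$. Taking $q=p+v/2$ with $\|v\|_2\le1$ gives $\|g\|_2\le2/3$. Taking $q=p+(p-c)/2$ gives $\langle g,p-c\rangle\le2/3$ for $c\in\mathcal C$. Therefore
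$$\psi(g;c)=\Omega(g)-\langle g,p\rangle+\langle g,p-c\rangle\le1.$$

**Part (c).** By (12) and (13), $\|\hat p(g)-p_\mu\|_\infty^2\le\Lambda\operatorname{Reg}(g,\mu)$. Integrate over $x$, then apply (1) and the Cauchy–Schwarz inequality. ∎

**Corollary 3.2.** The conditional risk is continuous on the separable set $\mathcal G$. Fix a dense sequence in $\mathcal G$, and at each $x$ choose its first element with regret below $\eta$. This is a measurable function with excess risk at most $\eta$. So the infimum of the surrogate risk, taken as the mean of the conditional risk, equals $\mathbb EB(\mu_x)$. The hypothesis thus says that $\mathcal E_\psi(g_n)\to0$, and part (c) applies. ∎

**The Loss (4).** It is a supremum of jointly convex functions. Since $\|q-s\|_\infty\le3$, we have $\psi\le\tilde\psi\le\psi+1/9$. By (12), $\tilde\psi(\hat p(g),g;c)=\psi(g;c)$, so the two losses have the same Bayes risk (13). Taking $q=p_\mu$ in (4) shows that the regret of $(s,g)$ is at least $\|s-p_\mu\|_\infty^2/\Lambda$. ∎

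### A.4 Proof of Theorem 3.3

Now let $Q$ be the simplex of laws on $\mathcal C_{\rm all}$, let $\Pi\nu=p_\nu$, and define $H_0$ and $H$ as in Lemma A.2.

**The Entropy Is Controlled by the Support.** Fix $\mu$, and put $\mathcal C=\operatorname{supp}\mu$ and $d=d(\mu)$. Let $\nu$ be any law, and let $\eta$ be its mass outside $\mathcal C$. Take a dyadic martingale of laws $\nu_0=\nu,\dots,\nu_T$, and let $\eta_T$ be the mass of $\nu_T$ outside $\mathcal C$. Then $\mathbb E\eta_T^2\le\mathbb E\eta_T=\eta$.

Define $Z$ and $V$ from the martingale $\Pi\nu_t$ as in (11). Every pattern $c'$ satisfies
$$\langle Z,c'\rangle\le\max_{c\in\mathcal C}\langle Z,c\rangle+\sqrt{K+J}\,\|Z\|_2\,\mathbb I[c'\notin\mathcal C].$$
Average this over $c'\sim\nu_T$. Then (11), Lemma A.1 and the Cauchy–Schwarz inequality give $V\le\sqrt{5dV}+\sqrt{(K+J)\eta V}$. Hence
$$H_0(\nu)\le\big(\sqrt{5d}+\sqrt{(K+J)\eta}\,\big)^2.$$
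Thus $H_0$ is bounded and Lemma A.2 applies. As $\nu\to\mu$ we have $\eta\to0$, so
$$H(\mu)\le5\,d(\mu).\tag{14}$$

**The Loss.** Put
$$\Phi(h)=\frac16\int_0^hw(\lceil t/6\rceil)\,dt,\qquad G=\Phi\circ H.$$
The function $\Phi$ is continuous, increasing and concave, with values in $[0,1]$. Hence $G$ is concave and upper semicontinuous. For $\theta\in\mathbb R^{\mathcal C_{\rm all}}$, define
$$\psi_w(\theta;c)=\max_{\nu\in Q}\{\langle\theta,\nu\rangle+G(\nu)\}-\theta_c.$$
This loss is convex and at most one at $\theta=0$. Taking $\nu=\delta_c$ shows that it is nonnegative. By (6), its Bayes risk is $G$.

**The Regret.** Let $\nu$ be a maximizer, and set $\hat p(\theta)=p_\nu$. For any $\mu$, put $h=H(\mu)$ and $D=\|p_\nu-p_\mu\|_\infty^2\le1$. By (10) and the properties of $\Phi$,
$$G((1-t)\nu+t\mu)\ge(1-t)G(\nu)+t\,\Phi\big(h+(1-t)D\big).$$
Use the optimality of $\nu$, divide by $t$, and let $t\to0$. This gives
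$$\langle\theta,\nu\rangle+G(\nu)\ge\langle\theta,\mu\rangle+\Phi(h+D).$$
By (14), $h+D\le6d(\mu)$. Therefore
$$\operatorname{Reg}(\theta,\mu)\ge\Phi(h+D)-\Phi(h)\ge w(d(\mu))\,D/6,$$
which is (5).

If $\mu$ is another maximizer, its regret is zero, so $p_\mu=p_\nu$. Thus $\hat p$ is well defined. It is continuous because $Q$ is compact and limits of maximizers are maximizers. The excess-risk bound follows from (1), (5) and the Cauchy–Schwarz inequality. ∎

### A.5 Proof of Theorem 4.1 and Proposition 4.3

Here and in Section A.6, subtract $B(\delta_c)$ from $\psi(\cdot;c)$. Regrets are unchanged, and now $B(\delta_c)=0$ and $0\le B\le S$. Directly from the definitions,
$$\operatorname{gap}(\mu,\mu'):=B\Big(\frac{\mu+\mu'}2\Big)-\frac{B(\mu)+B(\mu')}2=\inf_u\frac{\operatorname{Reg}(u,\mu)+\operatorname{Reg}(u,\mu')}2.\tag{15}$$

**Proof of Theorem 4.1.** Let $\mu^+$ and $\mu^-$ have profiles with $p_a^+-p_a^-\ge2\varepsilon$ for some action $a$. We claim that no output has regret below $\delta$ under both laws. For an accurate surrogate, this is the triangle inequality.

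For a fee-consistent surrogate, recall that the class coordinates of a profile sum to one. So some class $b$ has $p_b^+\le p_b^-$, and necessarily $b\ne a$. Set
$$f_a=\frac{p_a^++p_a^-}2,\qquad f_b=\frac{p_b^++p_b^-}2,$$
and give all other actions fee $2$. Under $\mu^+$, action $a$ has net value at least $\varepsilon$, and every other action has net value at most $0$. So $a$ must be chosen. Under $\mu^-$, action $a$ has net value at most $-\varepsilon$, and $b$ has net value at least $0$. So $a$ must not be chosen. This proves the claim, and (15) gives
$$\operatorname{gap}(\mu^+,\mu^-)\ge\delta/2.\tag{16}$$

Put $n=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$. We show by induction that every subclass $\mathcal V\subseteq\mathcal C$ of dimension at least $k$ carries a finitely supported law with $B\ge k\delta n^2/2$. For $k=0$, take a point mass.

For the step to $k+1$, choose $a$ such that $\mathcal V_{a,0}$ and $\mathcal V_{a,1}$ both have dimension at least $k$. Let $\nu_0$ and $\nu_1$ be the laws supplied for them. For $0\le i\le2n$, put
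$$\mu_i=\Big(1-\frac i{2n}\Big)\nu_0+\frac i{2n}\nu_1.$$
The profiles of $\mu_{i+1}$ and $\mu_{i-1}$ differ by $1/n\ge2\varepsilon$ in coordinate $a$. By (16), the sequence $B(\mu_i)-\frac\delta2\,i(2n-i)$ is concave in $i$. Hence
$$B(\mu_n)\ge\frac{B(\nu_0)+B(\nu_1)}2+\frac{\delta n^2}2\ge(k+1)\frac{\delta n^2}2.$$
Taking $k=d$ gives $S\ge d\delta/(32\varepsilon^2)$. ∎

**Proof of Proposition 4.3.** Fix the label. Call a law a *$k$-cube* if the first $k$ expert bits are independent and uniform and the remaining bits are fixed.

For $k\ge1$, a $k$-cube is the average of two $(k-1)$-cubes. These have $d(\cdot)\le k$, and their profiles equal $0$ and $1$ at expert $k$. Since $(s^2+(1-s)^2)/2\ge1/4$ for every real $s$, (15) shows that their gap is at least $w(k)/4$. By induction, a $J$-cube has $B\ge\frac14\sum_{k\le J}w(k)$. Since $B\le1$, the claim follows. ∎

### A.6 Proof of Proposition 3.4

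Let the experts be the $J=N^2+N+1$ points of a projective plane of prime order $N$. There are $J$ lines. Each line has $N+1$ points, and each point lies on $N+1$ lines. Two points determine one line, and two lines meet in one point.

Let $\mathcal C$ consist of the patterns with either label in which the correct experts form a line. Guessing "wrong" until two correct experts are found costs at most two mistakes, and the label costs one more. So $\operatorname{Ldim}\mathcal C\le3$.

Under $\mu_j$, draw a uniform label and, independently, a uniform line through $j$. Expert $j$ then has accuracy $1$, every other expert has accuracy $t=1/(N+1)$, and each class has probability $1/2$. Every action other than $\bot_j$ thus has excess risk at least $1/2$.

Apply the assumed bound on a one-point feature space. For $i\ne j$, each output has regret at least $1/(4\kappa^2)$ under $\mu_i$ or under $\mu_j$. By (15),
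$$\operatorname{gap}(\mu_i,\mu_j)\ge\frac1{8\kappa^2}.\tag{17}$$
We show that the average of these gaps over $i\ne j$ is at most $2S/N$. Let $\bar\mu$ be the uniform law on $\mathcal C$, under which every expert has accuracy $t$.

**Separable and Softmax Losses.** For a separable loss, the normalized Bayes risk has the form
$$B(\mu)=\beta_0(p_1,p_2)+\sum_j\beta_j(p_{\bot_j}),\qquad p=p_\mu.$$
Here $\beta_0\ge0$, and each $\beta_j$ with $j\ge1$ is concave and vanishes at $0$ and $1$.

Every pattern in $\mathcal C$ has $N+2$ ones. The normalized Bayes risk of the softmax loss is therefore $-\sum_ap_a\log p_a$, which has the same form.

We have $\sum_j\beta_j(t)\le B(\bar\mu)\le S$. Concavity gives $\beta_j((1+t)/2)\le\beta_j(t)/t$. The profiles of $\mu_i$ and $\mu_j$ differ only at experts $i$ and $j$, so
$$\operatorname{gap}(\mu_i,\mu_j)\le\frac{\beta_i(t)+\beta_j(t)}t.$$
The average is at most $2S/(tJ)\le2S/N$.

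**Least-Squares Losses.** Here $B(\mu)$ is the variance of $v(c)$ under $\mu$. Translate $v$ so that it has mean zero under $\bar\mu$. For a line $\ell$, let $v_\ell$ be the average of $v$ over the two labels. Then $\sum_\ell v_\ell=0$ and $\sum_\ell\|v_\ell\|^2\le JS$.

The mean of $v$ under $\mu_j$ is $\bar v_j=t\sum_{\ell\ni j}v_\ell$. The incidence properties give
$$\sum_j\|\bar v_j\|^2=t^2\Big(N\sum_\ell\|v_\ell\|^2+\Big\|\sum_\ell v_\ell\Big\|^2\Big)\le\frac{JS}N.$$
Also,
$$\operatorname{gap}(\mu_i,\mu_j)=\tfrac14\|\bar v_i-\bar v_j\|^2\le\tfrac12\big(\|\bar v_i\|^2+\|\bar v_j\|^2\big).$$
The average is at most $S/N$.

In every case, (17) yields $\kappa^2S\ge N/16\ge\sqrt J/32$. ∎

### A.7 Proof of Proposition 4.4

Number the actions $1,2,\dots$. An output is a pair $(s,z)$ with $s\in[0,1]^A$, $z\ge0$ and $\|z\|_1\le1$. Put
$$\psi(s,z;c)=\sum_a2^{-a}(s_a-c_a)^2+1+\|z\|_1^2-2\langle z,c\rangle.$$
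This loss is convex, with values in $[0,3]$. Let $r_\tau(s,z)$ be the least $a$ with $s_a>\|z\|_1-\tau$, or $1$ if there is none.

For a profile $p=p_\mu$, put $v=\sup_ap_a$. The infimum of $\|z\|_1^2-2\langle z,p\rangle$ is $-v^2$, and $\langle z,p\rangle\le v\|z\|_1$. Hence
$$\operatorname{Reg}((s,z),\mu)\ge\sum_a2^{-a}(s_a-p_a)^2+(\|z\|_1-v)^2.$$

Along any sequence of outputs whose regret tends to zero, we therefore have $s_a\to p_a$ for each $a$ and $\|z\|_1\to v$. Fix $a^*$ with $p_{a^*}>v-\tau$. Eventually $a^*$ passes the threshold, so the chosen action $r$ also passes it and satisfies $r\le a^*$. Convergence on these finitely many coordinates gives $p_r\ge v-\tau-o(1)$.

If $\mathcal E_\psi(g_n)\to0$, then every subsequence has a further subsequence along which the regret tends to zero for almost every $x$. The conditional excess deferral risk is at most one, so the reverse Fatou lemma bounds the limit superior along that further subsequence by $\tau$. The same bound follows for the whole sequence. ∎
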